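# A polynomial time approximation scheme for the Z-value of a path with arbitrary independent discrete arc lengths

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the problem of choosing an $s$-$t$ path that is most likely to meet a deadline. Arc lengths are independent and nonnegative, and have arbitrary finite distributions that are listed in the input. The $Z$-value of a path is the standard normal quantile of its on-time probability. For input length $N$, we give a deterministic $N^{\mathrm{poly}(1/\epsilon)}$ time algorithm that finds a path with $Z$-value at least $z^*-\epsilon(1+|z^*|)$, where $z^*$ is the optimum. The deadline is not relaxed. In particular, the logarithm of the smaller of the optimal on-time and lateness probabilities is approximated within a factor $1\pm\epsilon$, even if that probability is exponentially small. We also show that neither probability can itself be approximated within a constant factor unless $\mathcal P=\mathcal{NP}$. Under the Exponential Time Hypothesis, the exponent of $N$ must grow as a power of $1/\epsilon$. The scheme extends to matroid bases and, with a $(1-\epsilon)$ factor in profit, to the chance-constrained knapsack problem.

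*Keywords:* Combinatorial optimization, Stochastic shortest path, Chance constraint, Large deviations, Approximation scheme

## 1. Introduction

When travel times are uncertain, a natural version of the shortest path problem asks for the route that is most likely to arrive on time. Let $G=(V,A)$ be a directed graph with $n$ nodes and $m$ arcs, in which parallel arcs are allowed. We are given nodes $s$ and $t$, independent random arc lengths $l_a$, and a rational deadline $b$. For any vector $v$ indexed by arcs and any $P\subseteq A$, write $v(P)=\sum_{a\in P}v_a$. Define

$$\rho(P)=Pr(l(P)\le b),\qquad z(P)=\Phi^{-1}(\rho(P)),$$

where $\Phi$ is the standard normal distribution function. The probability maximizing shortest path problem (PSP) is to maximize $\rho(P)$ over simple $s$-$t$ paths, and the $Z$-value problem (ZP) is to maximize $z(P)$. Their optimal values are denoted by $\rho^*$ and $z^*$. For normal lengths, $z(P)$ is the number of standard deviations by which $b$ exceeds the mean, and ZP is the problem of that name in Lee et al. (2022).

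In this paper, each $l_a$ has an arbitrary distribution with finite support in $\mathbb Q_+$. Its values and their rational probabilities are listed in binary, and $N$ is the total input length. We assume that an $s$-$t$ path exists.

For normal lengths and $\rho^*\ge 1/2$, Nikolova et al. (2006) gave an exact $n^{O(\log n)}$ algorithm. In the same setting, Nikolova (2009) obtained a fully polynomial time approximation scheme (FPTAS) for ZP, and Xiao et al. (2011) and Lee et al. (2022) obtained such schemes for PSP. These results use the fact that two additive quantities, the mean and the variance, determine the distribution of a path.

General distributions have no such description. The exact algorithm of Nie & Wu (2009) takes exponential time in the worst case. Li & Deshpande (2019) and Li & Yuan (2013) gave polynomial time approximation schemes (PTAS) with the guarantee $Pr(l(P)\le(1+\epsilon)b)\ge\rho^*-\epsilon$. Both relaxations matter. On a long path, a slack of $\epsilon b$ can amount to many standard deviations. An additive error does not distinguish a lateness probability of $\epsilon$ from one that is exponentially small.

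The same difficulties appear in the knapsack problem with overflow probability at most $\alpha$. For sizes with one nonzero value, Kleinberg et al. (2000) found an $O(1/\epsilon)$-approximation of the profit with overflow probability $\alpha^{1-\epsilon}$. De (2018) obtained schemes with exact capacity and overflow probability $\alpha+\epsilon$ for several classes of distributions. De et al. (2025) treated arbitrary distributions with overflow probability $O(\sqrt\alpha)+\epsilon$.

Table 1: Results for the path problem with independent arc lengths

| Reference | Distributions | Deadline | Guarantee | Time |
|---|---|---|---|---|
| Nikolova (2009) | normal, $\rho^*\ge1/2$ | $b$ | $z\ge(1-\epsilon)z^*$ | FPTAS |
| Xiao et al. (2011), Lee et al. (2022) | normal, $\rho^*\ge1/2$ | $b$ | $\rho\ge(1-\epsilon)\rho^*$ | FPTAS |
| Nie & Wu (2009) | general | $b$ | optimal | exponential |
| Li & Deshpande (2019), Li & Yuan (2013) | general | $(1+\epsilon)b$ | probability $\ge\rho^*-\epsilon$ | PTAS |
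| This paper | any finite support, any $\rho^*$ | $b$ | $z\ge z^*-\epsilon(1+\lvert z^*\rvert)$ | PTAS |

Table 1 compares the earlier results on paths with ours. Our contributions are the following.

- We give a PTAS for ZP with the exact deadline (Theorem 2). The path $\hat P$ that it returns also satisfies
$$1-\rho(\hat P)\le(1-\rho^*)^{1-\epsilon}\ \text{ if }\rho^*\ge\tfrac12,\qquad \rho(\hat P)\ge(\rho^*)^{1+\epsilon}\ \text{ if }\rho^*\le\tfrac12. \tag{1}$$
The running time is $N^{\mathrm{poly}(1/\epsilon)}$ however close $\rho^*$ is to 0 or 1.

- The scheme rests on a substitute for the mean and the variance (Theorem 1). Up to translation, $\mathrm{poly}(1/\epsilon)$ suitably chosen additive quantities determine the tail of $l(P)$ down to probability about $e^{-L}$, within a factor $e^{O(\epsilon L)}$. Their number does not depend on $L$.

- We show that the form of the guarantee and of the running time is necessary. Unless $\mathcal P=\mathcal{NP}$, neither loss in (1) can be reduced to a constant factor (Proposition 1). Under the Exponential Time Hypothesis (ETH), the exponent of $N$ cannot be $o(\epsilon^{-1/4})$ (Proposition 2).

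- We extend the scheme to matroid bases, including spanning trees (Theorem 3). For the knapsack problem with $\alpha\le1/2$, we obtain a $(1-\epsilon)$ fraction of the optimal profit with exact capacity and overflow probability $\alpha^{1-\epsilon}$ (Corollary 1).

Section 2 contains the lower bounds, Section 3 develops the scheme, and Section 4 lists open questions. Two auxiliary estimates are proved in the Appendix.

## 2. Computational Complexity

A *chain* is a series of bundles of parallel arcs, so that a path chooses one arc from each bundle. Both results of this section hold on chains.

**Proposition 1.** *Fix $\alpha\ge1$ and $\zeta\in(0,1)$. Unless $\mathcal P=\mathcal{NP}$, no polynomial time algorithm achieves either of the following.*

*(a) $1-\rho(\hat P)\le p\exp\big((\ln(1/p))^{1-\zeta}\big)$ on all instances with $p=1-\rho^*\in(0,1/2]$. The same holds with $\alpha p$ as the right-hand side.*

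*(b) $\rho(\hat P)\ge\rho^*/\alpha$ on all instances.*

*Proof.* Take a chain and $M$ pairs of arcs $(a_e,a'_e)$, $e=1,\dots,M$, where the arcs of each pair lie in different bundles. Let $x(P)$ be the number of pairs contained in $P$. Put $W=4M$, and let $T\ge2M+2$ be an integer. Give the value $W+e$ to $a_e$ and the value $W-e$ to $a'_e$. An arc takes each of its values $y$ with probability $2^{-Ty}$, and is 0 otherwise.

An outcome on $P$ is determined by the set of nonzero values that occur, so there are at most $2^{2M}$ outcomes. A possible outcome with sum $y$ has probability between $2^{-Ty-1}$ and $2^{-Ty}$. One value is less than $2W$, and any three values sum to more than $2W$. Thus the sum equals $2W$ only for the sets $\{W+e,W-e\}$, and

$$x(P)/2\le2^{2TW}Pr(l(P)\ge2W)\le x(P)+2^{2M-T}. \tag{2}$$

For (a), take an instance of 3-colouring with at least three vertices, none isolated. Use one bundle per vertex, one arc per colour, and one pair for each way of making an edge monochromatic. Let $b=2W-1$ and $T=(100M)^{\lceil1/\zeta\rceil}$. Then $0<p\le1/2$.

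If a proper colouring exists, (2) gives $\ln(1/p)\ge x_0:=(2TW+T-2M)\ln2$. Every improper colouring has $-\ln(1-\rho(P))\le(2TW+1)\ln2$. The function $x-x^{1-\zeta}$ is increasing for $x\ge1$, and

$$x_0^{1-\zeta}\le(9TM)^{1-\zeta}\le0.09\,T<(T-2M-1)\ln2.$$

Hence the algorithm must return a proper colouring. For the bound $\alpha p$, any $T>2M+2+\log_2\alpha$ suffices.

For (b), take a constraint satisfaction problem with two variables per constraint. Use one bundle per variable, one arc per label, and one pair for each satisfying assignment of each constraint. Then $x(P)$ counts satisfied constraints. Set $T=2M+2$, replace $l_a$ by $5M-l_a$, and let $b=5Mq-2W$, where $q$ is the number of bundles. The new on-time probability is the probability in (2). So the algorithm would approximate the maximum number of satisfied constraints within a constant factor, which is $\mathcal{NP}$-hard (Arora et al., 1998; Raz, 1998). □

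For $\epsilon\le1/2$, the guarantee (1) implies $\rho(\hat P)\ge\rho^*-\epsilon$. Even this weaker guarantee has no FPTAS.

**Proposition 2.** *Consider finding a path with $\rho(\hat P)\ge\rho^*-\epsilon$ on instances with $\rho^*\ge1/2$. This cannot be done in time $\mathrm{poly}(N,1/\epsilon)$ unless $\mathcal P=\mathcal{NP}$. Under ETH, it cannot be done in time $f(\epsilon)N^{o(\epsilon^{-1/4})}$ for any computable $f$.*

*Proof.* We reduce from finding a $k$-clique in a graph on $\{0,\dots,q-1\}$. For each $i\le k$, create a bundle whose arcs are the vertices. For each $i<i'$, create a bundle whose arcs are the ordered pairs of adjacent vertices. A path describes a clique if its choices agree. Writing each equality as two inequalities, we obtain $M=2k(k-1)$ conditions $f_e(a)\le g_e(a')$. Here $a$ and $a'$ are the arcs chosen in two different bundles, and $f_e,g_e$ take values in $\{0,\dots,q-1\}$.

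Let $W=4q(M+1)$ and $b=2W$. For each condition $e$, every arc $a$ of its first bundle receives the value $W+eq+f_e(a)$, labelled $(e,+)$. Every arc $a'$ of its second bundle receives $W-eq-g_e(a')$, labelled $(e,-)$. An arc takes each of its values with probability $1/(4M)$, and is 0 otherwise. The distribution of the labels is the same on every path, and no label occurs with probability at least $1/2$.

A path is on time if at most one label occurs, and late if at least three occur. With two labels, the result depends on the path only if they are $(e,+)$ and $(e,-)$ for the same $e$. This outcome has probability at least $1/(32M^2)$, and it is late exactly when condition $e$ fails. Therefore an algorithm with $\epsilon=1/(64M^2)=\Theta(k^{-4})$ finds a clique if one exists. The clique problem is $\mathcal{NP}$-hard, and under ETH it has no $f(k)q^{o(k)}$ algorithm (Chen et al., 2006). □

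## 3. PTAS for ZP

We first make the graph acyclic. Add a loop of length 0 at $t$, take $n$ layers of nodes, and join consecutive layers by independent copies of all arcs. Every simple path lifts to the layered graph with the same distribution. Conversely, deleting the cycles of a layered path gives a simple path whose on-time probability is no smaller, because lengths are nonnegative.

Next, clear the denominators of the values and of $b$. From now on, $N$ is the length of this polynomially larger instance. All values are integers of absolute value at most $2^N$, there are at most $N$ support points in total, and every event of positive probability has probability at least $2^{-N}$. Nonnegativity is not used again.

The idea is to guess a few additive quantities of an optimal path, and then to minimize one further additive quantity among the paths that agree with the guess. Signatures of this kind were used by Li & Yuan (2013) and De (2018). Our task is to construct signatures that control small probabilities without moving the deadline.

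**Definition 1.** *A sketch of size $d\ge2$ consists of a centre $c\in\mathbb Q^A$ and at most $d$ statistics $v\in[0,1]^A$, whose entries can be computed to any given number of bits in polynomial time. A set $P\subseteq A$ matches $P^*\subseteq A$ if, for every statistic,*
$$|v(P)-v(P^*)|\le\max\{1,v(P^*)\}/d.$$
*For $R\subseteq A$, we denote the distribution of $l(R)-c(R)$ by $F_R$.*

**Proposition 3.** *Given a sketch of size $d$ on an acyclic graph, we can list $s$-$t$ paths so that every $s$-$t$ path $P^*$ is matched by a listed path $P$ with $c(P)\le c(P^*)$. The time is $(md)^{O(d)}$ times a polynomial in the input length.*

*Proof.* Replace each $2md\,v_a$ by a nonnegative integer at distance at most 1. In topological order, store a path of least centre for each node and each vector of integer sums. Two paths with the same vector differ by at most $1/d$ in each statistic. □

An integer $L\ge1$ will specify how far into the tail we look.

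**Definition 2.** *An inequality involving two sets $R,R'$ can be enforced with size $d$ if we can list sketches of size $d$ in time $(NL)^{O(d)}$ with the following property. For every $P^*\subseteq A$, there is a listed sketch such that, whenever $P$ matches $P^*$, the inequality holds for both $(R,R')=(P,P^*)$ and $(R,R')=(P^*,P)$.*

In the proofs, we fix $P^*$ and describe its sketch by $O(d)$ guesses, each from a set of polynomial size. The algorithm tries all guesses, clipping entries to $[0,1]$ if necessary. Adding statistics or increasing $d$ only strengthens matching.

To *pin* a set $U\subseteq A$, we guess $H=P^*\cap U$ and use the indicator vectors of $H$ and $U\setminus H$ as statistics. This costs $|H|$ guesses. For $d>|H|$, it forces $P\cap U=H$.

For a finite measure $F$ on $\mathbb R$, let $\|F\|$ be its mass. We write

$$F\preceq_\xi F'\quad\text{if}\quad F(y,\infty)\le F'(y,\infty)+\xi\ \text{ for all }y,$$

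and omit $\xi$ when it is 0. These relations can be added and chained. Convolving both sides with a measure $F''$ multiplies the error $\xi$ by $\|F''\|$. Given measures $\nu_a$, we write $\nu_I$ for their convolution over $a\in I$. The unit mass at $y$ is $\delta_y$, and $\nu_\emptyset=\delta_0$.

We will split each arc length into a *body* and a *jump*. Section 3.1 compares jumps. Sections 3.2 and 3.3 treat small and large $L$, using different splits, and Section 3.4 gives the algorithm.

### 3.1. Sums of a bounded number of jumps

Let $\nu_a$, $a\in A$, be finite measures with rational data and at most $N$ support points in total. For an integer $k\ge1$, define

$$M_R=\sum_{I\subseteq R,\ |I|\le k}\nu_I.$$

A Poisson approximation of $M_R$ would allow an arc to jump twice, and this can change a small tail by an unbounded factor. We avoid the problem by using quantiles in which the contribution of each arc is capped.

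**Proposition 4.** *Let $\xi,\gamma>0$ be rational, and put $\kappa=\min\{\gamma,1\}/(2k+2)$. Let $J\ge1$ be an integer with $\xi(1+\gamma)^J>\sum_{a\in P^*}\|\nu_a\|$. There are $O(J)$ statistics, described by $O(J/\kappa)$ guesses, such that matching them with a suitable size $O(J/\kappa)$ implies*
$$M_R\preceq_{2\xi\|M_R\|}(1+4\gamma)^kM_{R'}$$
*for both orders $(R,R')$ of $P$ and $P^*$.*

*Proof.* For $j=0,\dots,J$, let $\mu_j=\xi(1+\gamma)^j$. Let $y_j$ be the largest $y$ satisfying

$$\sum_{a\in P^*}\min\{\nu_a[y,\infty),\kappa\mu_j\}\ge\mu_j, \tag{3}$$

with $y_j=-\infty$ if there is none. Each finite $y_j$ is a support point and can be guessed. Dividing (3) by $\mu_j$ shows that $y_0\ge\dots\ge y_J=-\infty$. By the choice of $y_j$,

$$\sum_{a\in P^*}\min\{\nu_a(y_j,\infty),\kappa\mu_j\}<\mu_j. \tag{4}$$

Let $U$ consist of the arcs with $\nu_a(y_j,\infty)\ge\kappa\mu_j$ for some $j$. By (4), $H=P^*\cap U$ has at most $(J+1)/\kappa$ elements. Pin $U$, and define

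$$v^j_a=\nu_a(y_j,\infty)/\mu_j,\qquad w^j_a=\min\{\nu_a[y_j,\infty)/\mu_j,\ \kappa\}.$$

As statistics, use these vectors with their entries on $U$ replaced by 0, and take $d\ge1/\kappa$. By (4), $v^j(P^*\setminus U)<1$.

Put $\sigma=\sum_{a\in R\setminus U}\nu_a$. Let $\alpha_a=4\gamma$ for $a\in U$, and $\alpha_a=1+4\gamma$ otherwise. We claim that

$$\sigma(y,\infty)\le\sum_{a\in R'\setminus I}\alpha_a\,\nu_a(y,\infty)\qquad\text{for }y<y_0\text{ and }|I|\le k. \tag{5}$$

Choose $j$ with $y_{j+1}\le y<y_j$. Each term of (4) at index $j+1$ is at least the corresponding term of (3) at $y_j$. The differences sum to less than $\gamma\mu_j$. Keeping only the arcs outside $U$ and using matching, we get

$$\sigma(y,\infty)\le\mu_{j+1}v^{j+1}(R\setminus U)\le\mu_j\big[w^j(P^*\setminus U)+\gamma+\kappa(1+\gamma)\big].$$

Let $w^*=w^j(P^*)\ge1$. Matching loses at most $\kappa w^*$ from $w^j$, and deleting $I$ loses at most $k\kappa$. Since $R'\cap U=H$,

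$$w^j(R'\setminus(U\cup I))\ge w^j(P^*\setminus U)-(k+1)\kappa w^*,\qquad w^j(R'\setminus I)\ge w^*/2.$$

Both $(k+1)\kappa$ and $\kappa(1+\gamma)$ are at most $\gamma/2$. Consequently,

$$\sigma(y,\infty)\le\mu_j\big[w^j(R'\setminus(U\cup I))+4\gamma\,w^j(R'\setminus I)\big].$$

This proves (5), because $\mu_jw^j_a\le\nu_a(y,\infty)$.

Now remove the mass above $y_0$ from the measures $\nu_a$ with $a\in R\setminus U$. The total mass removed is $\xi v^0(R\setminus U)\le2\xi$. So $M_R$ loses mass at most $2\xi\|M_R\|$. Let $\sigma'$ be what remains of $\sigma$. It satisfies (5) for all $y$, and what remains of $M_R$ is at most

$$\sum_{I_1\subseteq H}\ \sum_{i=0}^{k-|I_1|}\nu_{I_1}*\frac{(\sigma')^{*i}}{i!}.$$

Apply (5) to the $i$ factors in turn, each time excluding $I_1$ and the arcs already chosen. This gives

$$\frac{(\sigma')^{*i}}{i!}\preceq\sum_{I_2\subseteq R'\setminus I_1,\ |I_2|=i}\Big(\prod_{a\in I_2}\alpha_a\Big)\nu_{I_2}.$$

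Fix $I=I_1\cup I_2\subseteq R'$. An arc of $I\setminus H$ has weight $1+4\gamma$. An arc of $I\cap H$ has weight 1 if it lies in $I_1$, and weight $4\gamma$ if it lies in $I_2$. The total coefficient of $\nu_I$ is therefore $(1+4\gamma)^{|I|}\le(1+4\gamma)^k$. □

### 3.2. Moderate tails

Here the body of an arc is the part of its distribution near a median. This split is classical in the theory of uniform limit theorems (Arak & Zaitsev, 1988). We use two published inequalities, in which $C_0\ge1$ is an absolute constant.

First, let $X_a$ be independent with medians $m_a$, and let $0<\tau\le\lambda$. The inequality of Esseen (1968), combined with the weak symmetrization inequality, gives

$$\sup_xPr\Big(x\le\sum_aX_a\le x+\lambda\Big)\le\frac{C_0\lambda}{\tau}\Big(\sum_aE\min\{1,(X_a-m_a)^2/\tau^2\}\Big)^{-1/2}. \tag{6}$$

Second, let $\beta$ be the distribution of a sum of independent centred variables bounded by $\tau$ in absolute value. Let $\mathcal N$ be the centred normal distribution with the same variance. Zaitsev (1987) proved that, for every $\lambda>0$, both $\beta\preceq_\xi\mathcal N*\delta_\lambda$ and $\mathcal N\preceq_\xi\beta*\delta_\lambda$ hold with $\xi=C_0e^{-\lambda/(C_0\tau)}$.

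Two centred normal variables whose variances differ by at most $3\tau^2$ can be coupled so that their difference is normal with variance at most $3\tau^2$. Hence there is an absolute constant $C_1\ge1$ with the following property. If the summands of $\beta$ are bounded by $2\tau$, and the variances of $\beta$ and $\mathcal N$ differ by at most $3\tau^2$, then

$$\beta\preceq_{e^{-L}}\mathcal N*\delta_\Delta,\qquad\mathcal N\preceq_{e^{-L}}\beta*\delta_\Delta,\qquad\text{where }\Delta=C_1L\tau. \tag{7}$$

The shift $\Delta$ must then be removed. De (2018) used anti-concentration to keep a threshold exact under additive error. We need a relative version, in the spirit of the local tail bounds of Devroye & Lugosi (2008). It is proved in the Appendix.

**Proposition 5.** *Let $0<\epsilon\le1$. Let $S$ be a sum of $q\ge288L/\epsilon^2$ independent variables, each of which has probability less than $1/3$ in every closed interval of length $\lambda$. Then, for all $y$,*
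$$Pr(S>y-\lambda)\le e^\epsilon Pr(S>y)+14e^{-L}.$$

**Proposition 6.** *For rational $\epsilon\in(0,1]$, the inequality $F_R\preceq_{C_2e^{-L}}e^{6\epsilon}F_{R'}$ can be enforced with size $\mathrm{poly}(L/\epsilon)$, where $C_2$ is an absolute constant.*

*Proof.* Set

$$q=\lceil288L/\epsilon^2\rceil,\quad D_1=\lceil(7C_0C_1L)^2\rceil,\quad D=q(D_1+1),\quad k=70D,\quad\gamma=\epsilon/k.$$

Let $m_a$ be a median of $l_a$ in its support, and let $x_a(\tau)=E\min\{1,(l_a-m_a)^2/\tau^2\}$. Guess the least $\tau\in\{1/2,1,2,4,\dots\}$ with $\sum_{a\in P^*}x_a(\tau)\le4D$. There are $O(N)$ candidates. Write $x_a=x_a(\tau)$. Since $x_a(\tau/2)\le4x_a(\tau)$, either $\tau=1/2$ or $x(P^*)>D$.

Pin $U=\{a:x_a>\gamma\}$, which contains at most $4D/\gamma$ arcs of $P^*$. On $U$, set $c_a=0$ and $\nu_a=0$. An arc $a\notin U$ *jumps* if $|l_a-m_a|>\tau$, which has probability $p_a\le x_a$. For $a\notin U$, define:

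- $c_a$ as the mean of $l_a$ given that $a$ does not jump;
- $\beta_a$ as the distribution of $l_a-c_a$ under the same condition, and $s_a$ as its variance;
- $\nu_a$ as the distribution of $l_a-c_a$ restricted to the jump event, divided by $1-p_a$.

Each $\beta_a$ is centred and supported on $[-2\tau,2\tau]$. Each of $s_a/\tau^2$, $-\ln(1-p_a)$ and $\|\nu_a\|$ is at most $2x_a$. With $R^\circ=R\setminus U$ and $\pi_R=\prod_{a\in R^\circ}(1-p_a)$, we have

$$F_{R^\circ}=\pi_R\sum_{I\subseteq R^\circ}\nu_I*\beta_{R^\circ\setminus I},\qquad\pi_R\|M_R\|\le1. \tag{8}$$

Use $s_a/\tau^2$ and $-\ln(1-p_a)$ as statistics, with value 0 on $U$, and take $d\ge8D/\epsilon$. Their sums over $P$ and $P^*$ then differ by at most $\epsilon$. Add the statistics of Proposition 4 with $\xi=3^{-L}$ and $J=O((L+\ln D)/\gamma)$. The total size is $\mathrm{poly}(L/\epsilon)$.

Since $p(R^\circ)\le9D$, the terms of (8) with $|I|>k$ have total mass at most $(9D)^k/k!\le e^{-k}\le e^{-L}$. For $|I|\le k$, we have $s(I)\le2\gamma k\tau^2\le2\tau^2$. So (7) applies to $\beta_{R^\circ\setminus I}$ and the centred normal distribution $\mathcal N$ with variance $s(P^*\setminus U)$. The same holds for $R'$. If $\tau=1/2$, all these distributions equal $\delta_0$ by integrality, and we take $\Delta=0$.

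Using (7), Proposition 4 with $\pi_R\le e^\epsilon\pi_{R'}$, and (7) again, we obtain

$$F_{R^\circ}\preceq_{2e^{-L}}\pi_RM_R*\mathcal N*\delta_\Delta\preceq_{2e^{-L}}e^{5\epsilon}\pi_{R'}M_{R'}*\mathcal N*\delta_\Delta\preceq_{e^{5-L}}e^{5\epsilon}F_{R'^\circ}*\delta_{2\Delta}.$$

Convolving with the distribution of the common pinned arcs gives

$$F_R(y,\infty)\le e^{5\epsilon}F_{R'}(y-2\Delta,\infty)+O(e^{-L}). \tag{9}$$

If $\tau=1/2$, we are done. Otherwise $x(P^*)>D$. As $x_a\le1$, we can partition $P^*$ into $q$ blocks, each with $x$-sum at least $D_1$. By (6), the length of a block lies in any closed interval of length $2\Delta$ with probability at most $2/7$. Thus Proposition 5 applies to $F_{P^*}$ with $\lambda=2\Delta$. If $R'=P^*$, apply it to the right-hand side of (9). If $R=P^*$, first use it to pass from $y$ to $y+2\Delta$, and then apply (9). □

### 3.3. Far tails

The size in Proposition 6 grows with $L$, which may be as large as the input length. We now remove this dependence. In this subsection, $\epsilon\le1/64$ and $L\ge\epsilon^{-4}$ are powers of two. Set

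$$k=\epsilon^{-2},\qquad h=\epsilon^2L,\qquad\Delta=12\epsilon L.$$

Then $hk=L$, $h\ge k\ge4096$, and $64h\le\Delta\le L/3$.

Separating rare large values and applying exponential moments to the rest is a familiar method (Hahn & Klass, 1997; Kleinberg et al., 2000). We choose the truncation so that two things hold together: at most $k$ jumps matter, and the Chernoff bound for the bodies is accurate within a factor $e^{O(\Delta)}$.

Let $q_a$ be the least support point of $l_a$ with $Pr(l_a>q_a)\le9^{-h}$. Let $u\ge0$ be the least number with

$$\sum_{a\in P^*}Pr(l_a>q_a+u)\le3^{-h}. \tag{10}$$

It is either 0 or a difference $y-q_a$ with $y$ in the support of $l_a$, so it can be guessed. The body of $a$ is $B_a=\min\{l_a,q_a+u\}$, and $a$ *jumps* if $l_a>B_a$. For $\theta>0$, define

$$\Lambda_a(\theta)=\ln Ee^{\theta B_a},\qquad W_a=\theta B_a-\Lambda_a(\theta),\qquad K_a(\theta)=E[W_ae^{W_a}].$$

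Under the *tilted* distribution, the bodies remain independent and that of $a$ is reweighted by $e^{W_a}$. Thus $K_a$ is the tilted mean of $W_a$. Differentiation gives

$$(\Lambda_a/\theta)'=K_a/\theta^2,\qquad\theta K_a'=\mathrm{Var}_\theta(W_a), \tag{11}$$

where $\mathrm{Var}_\theta$ is the tilted variance. So $K_a$ is nondecreasing, from 0 to $K_a(\infty)=-\ln Pr(B_a=\max B_a)$. Also, $\Lambda_a/\theta$ is nondecreasing with limit $\max B_a$. Write $K_T=\sum_{a\in T}K_a$. The next proposition is proved in the Appendix.

**Proposition 7.** *(a) If $\theta$ is finite and $K_{P^*}(\theta)\le9L$, then every arc $a\in A$ satisfies $W_a\le5h$ and $\mathrm{Var}_\theta(W_a)\le7hK_a(\theta)$.*

*(b) A set of $\mathrm{poly}(N,L)$ positive rationals, together with $\infty$, can be listed without knowing $P^*$ so that it contains points $\theta_1<\dots<\theta_r$ with $r\le8k+2$ and*
$$K_{P^*}(\theta_1)\le1,\qquad K_{P^*}(\theta_{j+1})-K_{P^*}(\theta_j)\le64h,\qquad K_{P^*}(\theta_r)\le8L.$$
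*Moreover, either $\theta_r=\infty$ or $K_{P^*}(\theta_r)\ge7L$.*

**Proposition 8.** *For $\epsilon$ and $L$ as above, the inequality*
$$F_R(y,\infty)\le e^{168\epsilon L}\big(F_{R'}(y,\infty)+e^{-L}\big)\quad\text{for all }y$$
*can be enforced with size $O(\epsilon^{-6})$.*

*Proof.* **The sketch.** Guess $u$ and $\theta_1,\dots,\theta_r$. If $\theta_r=\infty$, let $c_a=\max B_a$. Otherwise choose a rational $c_a$ with $0\le\theta_rc_a-\Lambda_a(\theta_r)\le1/m$. For finite $\theta_j$, put $\Gamma^j_a=\theta_jc_a-\Lambda_a(\theta_j)$. Integrating the first identity of (11) from $\theta_j$ to $\theta_r$, and using Proposition 7(a), gives

$$0\le\Gamma^j_a\le K_a(\theta_r)+1/m,\qquad K_a(\theta_r)\le5h. \tag{12}$$

When $\theta_r=\infty$, these bounds follow by taking limits.

From approximate values of $K_a(\theta_r)$, form a set $U$ that contains all arcs with $K_a(\theta_r)>2h/k$, and only arcs with $K_a(\theta_r)>h/k$. Then $H=P^*\cap U$ has at most $8k^2$ elements. Pin $U$. Use the vectors $K_a(\theta_j)/L$ and $\Gamma^j_a/L$ as statistics, and take $d\ge9k$. Their sums over $P^*$ are at most 9. So matching changes the sums of $K_a(\theta_j)$ and of $\Gamma^j_a$ by at most $h$.

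Let $\beta_a$ be the distribution of $B_a-c_a$. Let $\nu_a$ be the distribution of $l_a-c_a$ restricted to the jump event, and let $p_a=\|\nu_a\|$. Add the statistic $3^hp_a$. By (10), both $R=P$ and $R=P^*$ then satisfy

$$2p(R)\le4\cdot3^{-h}\le e^{-h}. \tag{13}$$

Finally, apply Proposition 4 to the measures $\nu_a$ with $a\notin U$, taking zero measures on $U$. Use $\xi=3^{-L}$, $1+\gamma=2^{h/k}$ and $J=2k^2$. These are admissible because $\xi(1+\gamma)^J=(4/3)^L>1$. Since $\gamma\ge1$, the size is $O(k^3)$. Moreover, $(1+4\gamma)^k\le4^k2^h\le e^\Delta$. Thus, with $M_R$ now a sum over subsets of $R\setminus U$,

$$M_R\preceq_{2e^{-L}\|M_R\|}e^\Delta M_{R'}. \tag{14}$$

**Comparison of bodies.** Fix $I_0\subseteq H$ with $|I_0|\le k$. Call $T$ *admissible* if $T=R\setminus(I_0\cup I_1)$ for some $R\in\{P,P^*\}$ and some $I_1\subseteq R\setminus U$ with $|I_1|\le k$. In particular, $T^*=P^*\setminus I_0$ is admissible. We claim that

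$$\beta_T\preceq_{e^{-L}}e^{6\Delta}\beta_{T'}\qquad\text{for all admissible }T,T'. \tag{15}$$

Put $K^*_j=K_{T^*}(\theta_j)$. Matching, (12) and the choice of $U$ give

$$|K_T(\theta_j)-K^*_j|\le3h,\qquad|\Gamma^j(T)-\Gamma^j(T^*)|\le4h.$$

For finite $\theta_j$, let $x_j=(K^*_j-\Gamma^j(T^*)-2\Delta)/\theta_j$. If $\theta_r=\infty$, let $x_r=0$. We first show that

$$\beta_T(x_j,\infty)\le e^{-K^*_j+3\Delta},\qquad\beta_T[x_j,\infty)\ge e^{-K^*_j-2\Delta}. \tag{16}$$

At a finite $\theta_j$, we have $W(T)=\theta_j(B(T)-c(T))+\Gamma^j(T)$ and $Ee^{W(T)}=1$. Markov's inequality gives the first bound.

Under the tilted distribution, $W(T)$ has mean $K_T(\theta_j)\le9L$. By Proposition 7(a), its variance is at most $63hL\le\Delta^2/2$. Hence the event $|W(T)-K_T(\theta_j)|<\Delta$ has tilted probability at least $1/2$. Its original probability is therefore at least $\frac12e^{-K_T(\theta_j)-\Delta}\ge e^{-K^*_j-2\Delta}$. On this event $B(T)-c(T)\ge x_j$, because $7h\le\Delta$. This is the second bound.

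If $\theta_j=\infty$, the two probabilities in (16) equal 0 and $e^{-K_T(\infty)}$, so (16) holds again.

Now fix $y$, and suppose first that $y\ge x_r$. If $\theta_r=\infty$, then $\beta_T(y,\infty)=0$. Otherwise $K^*_r\ge7L-5hk=2L$ by (12), and (16) gives $\beta_T(y,\infty)\le e^{-L}$.

If $y<x_r$, let $j$ be the least index with $y<x_j$. Then $\beta_{T'}(y,\infty)\ge e^{-K^*_j-2\Delta}$. For $j=1$, this is at least $e^{-3\Delta}$, which suffices. For $j>1$, we have $y\ge x_{j-1}$. Since every $K_a$ is nondecreasing, $K^*_j-K^*_{j-1}\le64h\le\Delta$. So $\beta_T(y,\infty)\le e^{-K^*_j+4\Delta}$, and (15) follows.

**Combining bodies and jumps.** Define

$$\Sigma_R=\sum_{I_0,I_1}\nu_{I_0}*\nu_{I_1}*\beta_{R\setminus(I_0\cup I_1)},\qquad\Omega=\sum_{I_0}\nu_{I_0}*\beta_{P^*\setminus I_0},$$

where $I_0\subseteq H$ and $I_1\subseteq R\setminus U$ have at most $k$ elements each. Let $Y$ be the random set of arcs of $R$ that jump. For $I=I_0\cup I_1$, the mass above $y$ of the corresponding term of $\Sigma_R$ is the probability of the event

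$$I\subseteq Y\quad\text{and}\quad l(I)+B(R\setminus I)-c(R)>y.$$

If $l(R)-c(R)>y$ and $|Y|\le k$, this event occurs for $I=Y$. Conversely, at most $2^{|Y|}$ of these events occur, and each implies $l(R)-c(R)>y$. By (13),

$$E\big[2^{|Y|};\,|Y|>k\big]\le\sum_{i>k}(2p(R))^i\le e^{-L}.$$

It follows that

$$F_R\preceq_{e^{-L}}\Sigma_R,\qquad\Sigma_{R'}\preceq_{e^{-L}}2^kF_{R'}. \tag{17}$$

Also, $\|\Omega\|\,\|M_R\|\le\prod_{a\in R}(1+p_a)\le2$, and likewise for $R'$. Applying (15) term by term in both directions, and convolving (14) with $\Omega$, we get

$$\Sigma_R\preceq_{2e^{-L}}e^{6\Delta}\Omega*M_R,\qquad\Omega*M_R\preceq_{4e^{-L}}e^\Delta\Omega*M_{R'},\qquad\Omega*M_{R'}\preceq_{2e^{-L}}e^{6\Delta}\Sigma_{R'}.$$

Chain these relations with (17), and use $2^k\le e^\Delta$. The resulting factor is at most $e^{14\Delta}$, and the additive error is at most $10e^{13\Delta-L}\le e^{14\Delta-L}$. Since $14\Delta=168\epsilon L$, the proof is complete. □

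### 3.4. The approximation scheme

**Theorem 1.** *There is an absolute constant $C\ge1$ with the following property. For independent, finitely supported integer variables $l_a$, and powers of two $\epsilon\le1/64$ and $L\ge1$, the inequality*
$$F_R(y,\infty)\le e^{C\epsilon L}\big(F_{R'}(y,\infty)+Ce^{-L}\big)\quad\text{for all }y$$
*can be enforced with size $\mathrm{poly}(1/\epsilon)$, independently of $L$.*

*Proof.* Use Proposition 6 if $L<\epsilon^{-4}$, and Proposition 8 otherwise. □

**Theorem 2.** *Suppose that the arc lengths of a directed graph are independent and nonnegative, with explicitly listed finite rational distributions. For $\epsilon\in(0,1/2]$, a deterministic $N^{\mathrm{poly}(1/\epsilon)}$ time algorithm finds a simple $s$-$t$ path $\hat P$ with the following properties. If $\rho^*\in\{0,1\}$, then $\hat P$ is optimal. Otherwise $\hat P$ satisfies (1) and*
$$z(\hat P)\ge z^*-\epsilon(1+|z^*|).$$

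*Proof.* Let $\epsilon_1=\epsilon/36$. We first build a list of paths such that, for every path $P^*$ and every $p\in[2^{-3N},1/2]$:

(a) if $1-\rho(P^*)\le p$, then some listed $P$ has $1-\rho(P)\le p^{1-\epsilon_1}$;

(b) if $\rho(P^*)\ge p$, then some listed $P$ has $\rho(P)\ge p^{1+\epsilon_1}$.

Let $L$ be the least power of two with $Ce^{-L}\le\epsilon_1p^2/4$. Then $L=O(\ln(1/p)/\epsilon_1)=O(N/\epsilon_1)$, so we can try every candidate for $L$. There is a power of two $\epsilon_2=\Theta(\epsilon_1^2)$, independent of $p$, for which $e^{C\epsilon_2L}\le p^{-\epsilon_1/2}$.

Apply Proposition 3 to every sketch given by Theorem 1 for $\epsilon_2$ and $L$. For the correct sketch, we obtain a path $P$ that matches $P^*$ and has $c(P)\le c(P^*)$. Under the hypothesis of (a),

$$1-\rho(P)\le F_P(b-c(P^*),\infty)\le p^{1-\epsilon_1/2}(1+\epsilon_1/4)\le p^{1-\epsilon_1}.$$

For (b), apply Theorem 1 to the variables $-l_a$, and run Proposition 3 with centre $-c$. Now $c(P)\ge c(P^*)$, and $\rho(R)=F_R(-b-1-c(R),\infty)$ by integrality. The inequality for $(R,R')=(P^*,P)$ gives

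$$\rho(P)\ge F_P(-b-1-c(P^*),\infty)\ge p^{1+\epsilon_1/2}-\epsilon_1p^2/4\ge p^{1+\epsilon_1}.$$

The whole list is computed in time $N^{\mathrm{poly}(1/\epsilon)}$.

For a given path, $\rho(P)$ can be estimated with small relative error by a deterministic FPTAS (Li & Shi, 2014). The same applies to $1-\rho(P)$, by using the variables $\max l_a-l_a$. We estimate $\lambda(P)=\ln(\rho(P)/(1-\rho(P)))$ within $\epsilon_1/2$ for each listed path, and return a path $\hat P$ with the largest estimate. Infinite values are recognized exactly.

If $\rho^*=0$, there is nothing to prove. If $\rho^*=1$, then (a) with $p=2^{-3N}$ gives a listed path whose lateness probability is below $2^{-N}$, and hence is zero.

Otherwise, let $P^*$ be optimal, $p=\min\{\rho^*,1-\rho^*\}$ and $x=\ln(1/p)$. Then $|\lambda(P^*)|=\ln(e^x-1)$, and this function of $x$ has derivative at most 4 on $[(\ln2)/2,\infty)$. By (a) or (b),

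$$\lambda(P^*)-\lambda(\hat P)\le4\epsilon_1x+\epsilon_1\le6\epsilon_1x=\epsilon x/6. \tag{18}$$

Both $\ln\rho$ and $\ln(1-\rho)$ are 1-Lipschitz functions of $\lambda$, so (1) follows.

For $z\ge0$, the normal hazard rate $\Phi'(z)/\Phi(-z)$ lies between $(1+z)/3$ and $1+z$. This gives $d\lambda/dz\ge(1+|z|)/3$ for all $z$, and $x\le(1+|z^*|)^2$. On the interval $[z^*-\epsilon(1+|z^*|),\,z^*]$, we have $1+|z|\ge(1+|z^*|)/2$. So $\lambda$ changes by at least $\epsilon(1+|z^*|)^2/6\ge\epsilon x/6$ across this interval. By (18), $z(\hat P)$ cannot lie below it. □

Theorem 1 concerns arbitrary subsets of $A$. After the preprocessing, the graph is used only in Proposition 3. We can therefore treat other feasible sets, such as the spanning trees that Lee et al. (2022) considered for normal lengths.

**Theorem 3.** *The guarantees and running time of Theorem 2 also hold when the feasible sets are the bases of a matroid on $A$, given by an independence oracle.*

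*Proof.* It suffices to replace Proposition 3. We follow the rounding method of Grandoni et al. (2014). Replace the entries of each statistic by nonnegative rationals within $1/(8md)$. For each rounded statistic $v$, guess a number $\bar v$ within $1/(8d)$ of $v(P^*)$. Call $a$ large if $v_a>\max\{1,\bar v\}/(16d^2)$ for some $v$. The base $P^*$ has $O(d^3)$ large elements. Guess them, and fix the coordinates of all large elements accordingly.

Minimize $c\cdot x$ over this face of the base polytope, subject to $|v\cdot x-\bar v|\le1/(8d)$ for each $v$. An optimal vertex $x$ lies in the relative interior of a face of the base polytope of dimension at most $d$. Every edge of that polytope is parallel to a difference of two unit vectors. So at most $2d$ coordinates vary on this face, and none belongs to a large element.

A cheapest vertex of the face is a base $P$ with $c(P)\le c\cdot x\le c(P^*)$. It satisfies $|v(P)-v\cdot x|\le\max\{1,\bar v\}/(8d)$. The guesses and the initial rounding add an error of at most $1/(2d)$, so $P$ matches $P^*$. The number of linear programs is $(md)^{O(d^3)}$. □

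**Corollary 1.** *Consider a knapsack instance with nonnegative profits, capacity $b$, and independent sizes as in Theorem 2. Let a rational $\alpha\in(0,1/2]$ be part of the input, and let OPT be the largest profit of a set with overflow probability at most $\alpha$. In time $N^{\mathrm{poly}(1/\epsilon)}$, we can find a set with profit at least $(1-\epsilon)\mathrm{OPT}$ that exceeds $b$ with probability at most $\alpha^{1-\epsilon}$.*

*Proof.* Represent sets by paths in a chain with two arcs per item. Let $w$ be the profit vector and $P^*$ an optimal set, and assume $\mathrm{OPT}>0$. Guess the largest profit $\bar w$ in $P^*$, add the statistic $\min\{1,w_a/\bar w\}$, and take $d\ge1/\epsilon$. Every matching set then has profit at least $(1-\epsilon)\mathrm{OPT}$.

By the proof of (a) with $p=\alpha$, one such listed set has overflow probability at most $\alpha^{1-\epsilon_1}$. The FPTAS for evaluation lets us keep all sets that meet this bound and discard all sets above $\alpha^{1-\epsilon}$. Return the most profitable remaining set. □

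## 4. Concluding Remarks

For independent nonnegative arc lengths with explicit finite distributions, the $Z$-value can be approximated within $\epsilon(1+|z^*|)$ in polynomial time for each fixed $\epsilon$. This holds at every level of reliability and with the exact deadline. Propositions 1 and 2 show that, under standard assumptions, neither a constant ratio for the probabilities nor a fully polynomial running time is possible.

The scheme is not meant for direct implementation. The polynomial in its exponent has high degree, while our lower bound on the exponent is of order $\epsilon^{-1/4}$, and the correct degree remains open. It would also be useful to determine which forms of dependence between arc lengths allow an analogue of Theorem 1.

## Appendix

*Proof of Proposition 5.* Write the summands as $f_i(\omega_i)$, where the $\omega_i$ are independent and uniform on $(0,1)$ and the $f_i$ are nondecreasing. The hypothesis implies $f_i(2/3)-f_i(1/3)>\lambda$. Define the events $\mathcal F=\{S>y-\lambda\}$ and $\mathcal E=\{y-\lambda<S\le y\}$.

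Adding $2/3$ to $\omega_i$ preserves measure and maps $\mathcal F\cap\{\omega_i<1/3\}$ into $\{S>y\}\cap\{\omega_i>2/3\}$. Therefore

$$Pr(\mathcal E,\ \omega_i>2/3)\le Pr(\mathcal F,\ \omega_i>2/3)-Pr(\mathcal F,\ \omega_i<1/3).$$

Let $n_+$ count the indices with $\omega_i>2/3$, and $n_-$ those with $\omega_i<1/3$. Summing over $i$ gives $E[n_+;\mathcal E]\le E[n_+-n_-;\mathcal F]$. By Hoeffding's inequality, each of the events $n_+<q/6$ and $n_+-n_->\sqrt{2qL}$ has probability at most $e^{-L}$. Hence

$$\frac q6\big(Pr(\mathcal E)-e^{-L}\big)\le\sqrt{2qL}\,Pr(\mathcal F)+qe^{-L}.$$

So $Pr(\mathcal E)\le(\epsilon/2)Pr(\mathcal F)+7e^{-L}$, that is, $(1-\epsilon/2)Pr(\mathcal F)\le Pr(S>y)+7e^{-L}$. Finally, $1/(1-\epsilon/2)\le\min\{e^\epsilon,2\}$. □

*Proof of Proposition 7.* (a) Put $\eta=9^{-h}$ and $\psi(x)=x\ln x-x+1\ge0$. Since $Ee^{W_a}=1$, we have $K_a=E\psi(e^{W_a})$.

We first show that $e^{\theta u}\le1/\eta$. Suppose not. Then $u>0$, so $r_a:=Pr(l_a\ge q_a+u)\le\eta$. The minimality of $u$ gives $r(P^*)>3^{-h}$. For each arc there are two cases.

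- If $e^{\theta q_a-\Lambda_a}\le1/2$, then $e^{W_a}\le1/2$ whenever $l_a\le q_a$. So $K_a\ge(1-\eta)\psi(1/2)\ge1/8$.
- Otherwise, $e^{W_a}>1/(2\eta)\ge e^2$ whenever $l_a\ge q_a+u$. Since $\psi(x)\ge x$ for $x\ge e^2$, we get $K_a\ge r_a/(2\eta)$.

In both cases $K_a\ge r_a/(8\eta)$. Thus $K_{P^*}>3^h/8>9h^2\ge9L$, a contradiction.

The choice of $q_a$ gives $Pr(B_a\ge q_a)>\eta$, so $\Lambda_a\ge\theta q_a+\ln\eta$. Consequently,

$$W_a\le\theta u+\ln(1/\eta)\le2h\ln9\le5h.$$

For every real $w$, we have $\psi(e^w)=\int_0^wxe^x\,dx$. If $w\le0$, this is at least $w^2e^w/2$. If $w>0$, then $w^2e^w=\int_0^w(x+2)xe^x\,dx\le(w+2)\psi(e^w)$. It follows that

$$\mathrm{Var}_\theta(W_a)\le E[W_a^2e^{W_a}]\le(5h+2)K_a\le7hK_a.$$

(b) Start at $2^{-2N-1}$, multiply by $1+1/L$ until the value exceeds $10N$, and append $\infty$. This grid has polynomially many points, each of polynomial bit length. The range of each $B_a$ is at most $2^{N+1}$, so $K_a(\theta)\le2^{N+1}\theta$. Hence $K_{P^*}\le1$ at the first point.

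By (11) and part (a), the derivative of $K_{P^*}$ with respect to $\ln\theta$ is at most $63hL$ as long as $K_{P^*}\le9L$. By continuity, a step between finite grid points that starts with $K_{P^*}\le8L$ increases it by at most $63h<L$.

For the last step, recall that $B_a$ is an integer and attains its maximum with probability at least $2^{-N}$. For $\theta\ge10N$, this gives

$$K_a(\infty)-K_a(\theta)\le(2^{N+1}\theta+1)\,2^Ne^{-\theta}\le1/m.$$

So the last step increases $K_{P^*}$ by at most 1.

Let $\bar\theta$ be the first finite grid point with $K_{P^*}\ge7L$, or $\infty$ if there is none. Then $K_{P^*}(\bar\theta)\le7L+63h\le8L$. Let $\theta_1$ be the first grid point. Given $\theta_j<\bar\theta$, let $\theta_{j+1}$ be the first later grid point that equals $\bar\theta$ or at which $K_{P^*}$ has grown by at least $h$. Every increment is at most $64h$, and all but the last are at least $h$. The sequence therefore ends at $\theta_r=\bar\theta$ with $r\le8k+2$. □
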